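# Global Convergence of Natural Gradient Descent Beyond the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural gradient descent (NGD) moves a network's predictions in a straight line towards the labels, as long as the Jacobian keeps full rank. Existing convergence proofs for nonlinear networks either assume that it does, or keep the weights so close to their initial values that the tangent kernel barely changes. We remove this restriction for networks whose initial output is zero. For every smooth architecture with a linear readout, full rank at initialisation alone implies that NGD converges to zero loss for almost all labels, at any depth and any initialisation scale. For all labels, we give explicit polynomial iteration bounds for damped NGD and for layer-wise NGD. The bounds for damped NGD also cover deep networks with independent Gaussian weights in the maximal update parameterisation. Gradient flow can fail under the same assumptions. Finally, we determine which solution NGD selects. In homogeneous networks it tends, as the initialisation shrinks, to a stationary point of the weight norm among interpolating solutions. In matrix sensing this limit has minimum nuclear norm.

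## 1 Introduction

Natural gradient descent preconditions the gradient with the inverse Fisher information matrix [1]. For the squared loss it coincides with the Gauss–Newton method [2], and it is the model for several practical optimisers [3]. In an overparameterised network, an infinitesimal NGD step changes the predictions in the direction of the residual. The loss therefore decays at a rate that does not depend on the conditioning of the problem.

This argument holds only while the Jacobian of the network has full rank. Zhang, Martens and Grosse [4] proved convergence under two conditions: the Jacobian has full rank at initialisation, and it is almost constant on a ball large enough to contain the whole trajectory. Karakida and Osawa [5] treated layer-wise approximations of NGD in the infinite-width kernel limit. Both results concern the kernel, or lazy, regime [6], in which the network behaves like its linearisation. For one hidden layer in the mean-field scaling, Arbel, Menegaux and Wolinski [7] proved convergence unless the dynamics blow up, and excluded blow-up when the initial readout almost fits the data. To our knowledge, it has remained open whether NGD converges in a deep nonlinear network whose features must change substantially.

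This paper shows that the stability condition is unnecessary when the network starts from zero output. The predictions then travel along a ray from the origin, so the residual remains a multiple of the current prediction. Rescaling the readout moves the prediction in exactly this direction. The residual therefore lies in the range of the Jacobian, and the NGD update is no longer than the corresponding rescaling, however ill-conditioned the Jacobian becomes. In addition, the predictions at which the Jacobian can lose rank form a cone of measure zero, which almost every ray avoids.

### Summary of contributions

- We prove that NGD converges to zero loss from every initialisation with zero output and a full-rank Jacobian, for almost all labels (Theorem 1).
- We give explicit iteration bounds for exact and layer-wise NGD that hold for all labels and tolerate a small initial output (Theorem 2). They imply convergence to any fixed accuracy in wide feature-learning networks of any depth (Corollary 1).
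- We show that the guarantee fails for gradient flow, and fails for NGD if the initial output is unrestricted (Proposition 1).
- We characterise the implicit bias of NGD in homogeneous networks (Theorem 3), and prove that it minimises the nuclear norm in matrix sensing (Theorem 4).

## 2 Background and Related Work

### 2.1 Networks with a scaling symmetry

Let $f:\mathbb R^p\to\mathbb R^n$ map the parameters $\theta$ to the vector of all predictions on the training set. Throughout, $f$ is continuously differentiable and its Jacobian $J(\theta)\in\mathbb R^{n\times p}$ is locally Lipschitz. The labels are $y\in\mathbb R^n$, the residual is $r=y-f(\theta)$, and the loss is $\frac12\|r\|^2$. Unmarked norms are Euclidean for vectors and parameters, and spectral for other matrices.

We call a set of parameters a *scaling set* if, for some $k\ge1$, multiplying them by any $c>0$ multiplies $f$ by $c^k$. Let $E$ be the diagonal matrix with entries $1/k$ on this set and zero elsewhere. Differentiating at $c=1$ gives Euler's identity

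$$
J(\theta)E\theta=f(\theta),\qquad \|E\|\le1. \tag{1}
$$

The weights and biases of a linear readout form a scaling set with $k=1$, whatever precedes them. This covers multilayer perceptrons, convolutional networks, residual networks and transformers with smooth activations. In a bias-free perceptron with a homogeneous activation, such as the squared ReLU, every layer is a scaling set.

### 2.2 Exact and layer-wise natural gradients

Up to normalisation, the Fisher matrix on the training inputs is $J^\top J$. Where $J$ has rank $n$, the *natural gradient flow* is

$$
\dot\theta=J(\theta)^+\big(y-f(\theta)\big),\qquad J^+=J^\top(JJ^\top)^{-1}. \tag{2}
$$

This is the minimum-norm choice of natural gradient used in [4]. We write $P=J^+J$ for the orthogonal projector onto the row space of $J$.

For the discrete algorithm, choose $K$ blocks of parameters, which may overlap. Let $J_b$ be $J$ with the columns outside block $b$ set to zero. With step size $\eta$ and damping $\lambda$, the update is

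$$
\theta_{t+1}=\theta_t+\frac{\eta}{K}\sum_{b=1}^K J_b^\top\big(J_bJ_b^\top+\lambda I\big)^{-1}r_t, \tag{3}
$$

where the Jacobians are evaluated at $\theta_t$. A single block containing all parameters gives *exact NGD*. One block per layer gives *layer-wise NGD*, which uses the block-diagonal Fisher matrix.

### 2.3 Straight-line learning and its guarantees

Equation (2) gives $\dot f=r$, so the predictions follow a straight line while the rank is full [4, 8]. Layer-wise rules can be analysed by adding the changes in prediction contributed by each layer. This calculation gives straight-line learning for natural gradients in deep linear networks [9], for approximate natural gradients at infinite width [5], and for rescaled predictive coding in linear networks whose batch size is at most their width [10]. We use the same calculation for (3), with (1) replacing the rank assumptions during training. Riemannian analyses of Gauss–Newton and related flows at finite width appear in [11, 12]. Width scalings for second-order methods are derived in [13].

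Following a curve of solutions, and using Sard's theorem to avoid singularities, is a classical idea of homotopy methods [14, 15]. On its own it does not settle our question, because a generic segment can cross a hypersurface of critical values. Zero-output initialisations are standard in the kernel literature [6]. Madden and Thrampoulidis [16] combine a full-rank Jacobian with rescaling of the readout to prove that interpolating weights exist. Euler's identity is also central to the analysis of gradient descent on homogeneous classifiers [17].

### 2.4 Implicit bias in regression

Gunasekar et al. [18] conjectured that gradient flow on a matrix factorisation, started near zero, finds the interpolant of minimum nuclear norm. They proved this for commuting measurements, but the general conjecture is false [19]. Mirror descent on the unfactorised matrix does have this bias, for a suitable mirror map [20]. Natural gradients computed with a population Fisher matrix lose the bias induced by factorisation [21]. Our results concern the Fisher matrix of the training inputs. For that method, the experiments in [7] found that small initialisations and small steps produce good features well before the loss falls.

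## 3 Results

### 3.1 Natural gradient converges globally from zero output

Recall that $y$ is a *regular value* of $f$ if $J(\theta)$ has rank $n$ whenever $f(\theta)=y$.

> **Theorem 1 (Global convergence of exact NGD).** Suppose that $f$ has a scaling set, that $f(\theta_0)=0$, and that $J(\theta_0)$ has rank $n$. Let $y$ be a regular value of $f$.
>
> (a) The flow (2) started at $\theta_0$ exists for all $t\ge0$ and satisfies
> $$f(\theta(t))=(1-e^{-t})\,y.$$
> It has finite length and converges to a point of zero loss.
>
> (b) There are $\eta_0,\lambda_0>0$ such that, for all $0<\eta\le\eta_0$ and $0\le\lambda\le\lambda_0$, exact NGD converges to a point of zero loss, with
> $$\|r_t\|\le(1-\eta/2)^t\|y\|.$$
>
> If $f$ is infinitely differentiable or semialgebraic, then almost every $y$ is a regular value.

Appendix A gives the proof. The exceptional set of labels does not depend on the initialisation.

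Two common initialisations have zero output. The first sets the readout to zero. The rank condition then holds when the last hidden representations of the training inputs are linearly independent. The second joins two identical copies of a network with opposite readouts, after which all weights are trained independently. The rank condition then holds whenever it holds for one copy. If the network is real analytic, full rank at one parameter value implies full rank at almost every value.

For example, take one hidden layer of width $m$, a scalar output, a real-analytic non-polynomial activation and generic inputs in $\mathbb R^d$. The generic rank of the Jacobian is $n$ once $md\ge n$ [16]. Theorem 1 therefore applies at width $2\lceil n/d\rceil$, within a constant factor of the width needed to fit generic labels at all.

### 3.2 Explicit bounds for exact and layer-wise natural gradients

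Theorem 1 excludes a null set of labels and does not quantify the step size. The next result does neither, and it also covers layer-wise updates. Its proof allows the Jacobians to lose rank during training.

We normalise $\|y\|=1$. This loses no generality, since dividing $f$ and $y$ by $\|y\|$, and $\lambda$ by $\|y\|^2$, leaves (3) unchanged. If every $J_b(\theta_0)$ has rank $n$, continuity gives $\sigma,\rho>0$ with $\sigma\rho\le1$ such that

$$
J_b(\theta)J_b(\theta)^\top\succeq\sigma^2I\qquad\text{for all }b\text{ and all }\|\theta-\theta_0\|\le\rho. \tag{4}
$$

Kernel analyses need $\sigma\rho$ to be at least of order one, so that the labels can be fitted inside this ball. Here it may be arbitrarily small.

> **Theorem 2 (Iteration bound for all labels).** Suppose that each block $b$ contains a scaling set, with matrix $E_b$, and that (4) holds. Define
> $$\mu=\sigma\rho,\qquad B=\rho+\max_b\|E_b\theta_0\|,\qquad M=64B\mu^{-3/2}.$$
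> Fix $T\ge1$, and let $\beta>0$ be a Lipschitz constant of $J$ on the ball of radius $MT$ around $\theta_0$. Suppose that
> $$0<\lambda\le M^{-2},\qquad \|f(\theta_0)\|\le\frac{B\sqrt\lambda}{4},\qquad 0<\eta\le\min\Big\{\frac\mu4,\ \frac{B\sqrt\lambda}{\beta TM^2}\Big\}.$$
> Then, whenever $\eta t\le T$, the iterates of (3) satisfy $\|\theta_t-\theta_0\|\le M\eta t$ and
> $$\big\|f(\theta_t)-\big(1-(1-\eta)^t\big)y\big\|\le M\sqrt\lambda.$$

Appendix B gives the proof. To reach accuracy $\varepsilon\in(0,1)$, take

$$
\sqrt\lambda=\frac{\varepsilon}{2M},\qquad T=1+\log\frac2\varepsilon. \tag{5}
$$

The condition on the initial output becomes $\|f(\theta_0)\|\le\varepsilon\mu^{3/2}/512$. After $t=\lceil\log(2/\varepsilon)/\eta\rceil$ steps we have $\|r_t\|\le\varepsilon$. With the largest permitted step size, the number of steps is

$$
O\Big(\frac T\mu+\frac{\beta B^2T^2}{\mu^{9/2}\,\varepsilon}\Big).
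$$

For perceptrons of fixed depth whose activation has polynomially bounded first and second derivatives, $\beta$ is polynomial in the network size, the data norm and $\|\theta_0\|+MT$. The iteration bound is then polynomial as well.

Theorem 2 applies to layer-wise NGD without modification in bias-free networks with squared ReLU or monomial activations. For other smooth activations, multiply the output by one trainable gain and include this gain in every block. In both cases the rank requirement is that each layer's tangent kernel be positive definite at initialisation.

### 3.3 Convergence in deep feature-learning networks

Because Theorem 2 tolerates a small initial output, it applies to independent random weights. Consider the maximal update parameterisation [22], which is designed to preserve feature learning at large width $m$. In coordinates where all layers share one learning rate, it reads

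$$
h_0=x,\qquad h_l=m^{-1/2}\phi\big(\sqrt m\,W_lh_{l-1}\big)\quad(1\le l<L),\qquad f(\theta;x)=a^\top h_{L-1}. \tag{6}
$$

All entries of $W_1,\dots,W_{L-1}$ and $a$ are initialised independently from $\mathcal N(0,1/m)$.

> **Corollary 1 (Maximal update parameterisation).** Let $\phi$ be twice continuously differentiable, with $\phi'$ and $\phi''$ bounded. Fix the depth, the inputs, any labels $y\ne0$, and $\varepsilon\in(0,1)$. Assume that the infinite-width Gram matrix of $h_{L-1}$ at initialisation is positive definite. Then there are $\lambda,c>0$, independent of $m$, for which the following holds with probability tending to one as $m\to\infty$. Exact NGD with damping $\lambda$ and any step size $\eta\le c/\sqrt m$ satisfies $\|r_t\|\le\varepsilon\|y\|$ at $t=\lceil\log(2/\varepsilon)/\eta\rceil$.

Appendix C gives the proof. There is no upper limit on the size of the labels.

### 3.4 Both the preconditioner and the initial output matter

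The preceding results do not come from a benign loss landscape. To see this, consider the network

$$
f(\theta;x)=\sum_{j=1}^m a_j\,(w_j^\top x)_+^2 .
$$

> **Proposition 1 (Failure cases).** For every width $m\ge2$, the following hold.
>
> (a) There are two inputs, an initialisation with zero output and full-rank Jacobian, and a nonempty open set of labels for which the loss of gradient flow stays bounded away from zero.
>
> (b) For one nonzero input and any negative label, there is a nonempty open cone of initialisations with full-rank Jacobian from which the loss of (2) stays bounded away from zero for as long as the flow exists.

Appendix D gives the proof. In the setting of (a), Theorem 1 shows that NGD succeeds for almost every label in the open set. Gradient flow fails because fitting one example deactivates every neuron on the other. Related failures for ReLU networks are analysed in [23].

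> **Takeaway: When does NGD converge without a stable kernel?**
> It suffices to have a linear readout, a full-rank Jacobian at initialisation and zero initial output, together with small enough steps and damping.

### 3.5 Small initialisation makes natural gradient reduce the weight norm

We now ask which interpolant is selected. Suppose that $f$ is semialgebraic and homogeneous of degree $k\ge2$, so that $f(c\theta)=c^kf(\theta)$ for $c>0$.

> **Theorem 3 (Implicit bias).** Let $f(\bar\theta)=0$, let $J(\bar\theta)$ have rank $n$, and let $y$ be a regular value. For $\alpha>0$, let $\theta^\alpha$ be the limit of (2) started at $\alpha\bar\theta$. Define $\psi(\tau)=\theta^{\alpha}$ with $\alpha=e^{-\tau}$. Then
> $$\frac{d\psi}{d\tau}=-\big(I-P(\psi)\big)\psi. \tag{7}$$
> This is the gradient flow of $\frac12\|\theta\|^2$ on the manifold $\{f=y\}$. As $\alpha\to0$, the solution $\theta^\alpha$ converges to a point $\theta^*$ with
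> $$f(\theta^*)=y,\qquad \theta^*=J(\theta^*)^\top\nu^*\quad\text{for some }\nu^*\in\mathbb R^n.$$

Appendix E gives the proof. The last two equations are the first-order conditions for minimum-norm interpolation. Flow (7) also describes the slow phase of gradient flow with vanishing weight decay [24]. NGD produces it with no regulariser.

Training here is far from the kernel regime. The initial Jacobian $\alpha^{k-1}J(\bar\theta)$ tends to zero, while the final Jacobian tends to a matrix of rank $n$. The proof also shows that, for each fixed $s\in(0,1)$, the weights at the moment when the prediction equals $sy$ converge to $s^{1/k}\theta^*$. The final features are thus in place while the loss is still arbitrarily close to its initial value, in agreement with the observations in [7].

In matrix sensing, the limit is globally optimal. Let $\mathcal A:\mathbb R^{d_1\times d_2}\to\mathbb R^n$ be linear and surjective, and let

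$$
f(U,V)=\mathcal A(UV^\top),\qquad U\in\mathbb R^{d_1\times m},\quad V\in\mathbb R^{d_2\times m}.
$$

> **Theorem 4 (Minimum nuclear norm).** For almost every $y$, the following holds for every $\bar V$ of rank $d_2$. The flow (2) started at $(0,\alpha\bar V)$ converges to a point $(U^\alpha,V^\alpha)$. As $\alpha\to0$, the product $U^\alpha (V^\alpha)^\top$ converges to a solution of
> $$\min_X\ \|X\|_*\quad\text{subject to}\quad\mathcal A(X)=y.$$

Appendix F gives the proof. No commutativity or restricted isometry condition is placed on $\mathcal A$, so matrix completion is included. The bias conjectured for gradient flow in [18] therefore holds for natural gradient flow on this factorisation, for almost all observations.

## 4 Conclusion and Future directions

For smooth networks started at zero output, global convergence of NGD requires only that the initial Jacobian have full rank. The predictions stay on a ray, and the scaling symmetry of the readout controls the updates along it. The same mechanism gives iteration bounds for layer-wise NGD and for deep feature-learning networks. In homogeneous networks it also identifies the selected solution, because shrinking the initialisation is equivalent to running a norm-reducing flow on the set of interpolants.

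### 4.1 Limitations and future directions

Our results concern full-batch training with the squared loss. They need a locally Lipschitz Jacobian, which excludes the plain ReLU. They cover exact and block-diagonal Fisher matrices but not the further Kronecker approximation of K-FAC [3]. The constants in Theorem 1(b) are not explicit. Theorem 2 is explicit, but reaches a prescribed accuracy over a finite horizon and uses small steps. In general networks, Theorem 3 gives a stationary point of the norm, which we have not shown to be a minimum. Finally, the null set excluded from Theorem 4 can contain noiseless measurements of a low-rank matrix, and we do not know the limit in that case.

# Appendix

## A Proof of Theorem 1: convergence along a ray

**Regular values form a cone.** For $c>0$, let $D_c$ be the invertible diagonal map that multiplies the scaling set by $c^{1/k}$. Then $f(D_c\theta)=cf(\theta)$, and so $J(D_c\theta)D_c=cJ(\theta)$. Thus $D_c$ maps $\{f=y\}$ onto $\{f=cy\}$ and preserves the rank of $J$. Since $y$ is regular, so is $cy$ for every $c>0$.

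**The flow.** Let $\mathcal U$ be the open set on which $J$ has rank $n$. The map $J^+$ is locally Lipschitz on $\mathcal U$. Hence

$$
\vartheta'(s)=J(\vartheta(s))^+y,\qquad\vartheta(0)=\theta_0, \tag{8}
$$

has a unique solution in $\mathcal U$ on a maximal interval $[0,s_*)$, with $s_*>0$. Because $JJ^+=I$ and $f(\theta_0)=0$, it satisfies $f(\vartheta(s))=sy$.

For $s>0$, identity (1) gives $y=JE\vartheta/s$. Therefore

$$
\vartheta'=\frac{PE\vartheta}{s},\qquad \|\vartheta'\|\le\frac{\|\vartheta\|}{s}.
$$

Fix $s_1\in(0,s_*)$. Grönwall's inequality gives $\|\vartheta(s)\|\le(s/s_1)\|\vartheta(s_1)\|$ for $s\ge s_1$. Hence $\|\vartheta'(s)\|\le\|\vartheta(s_1)\|/s_1$ on $[s_1,s_*)$.

Suppose that $s_*<\infty$. The bound on the speed shows that $\vartheta(s)$ has a limit as $s\uparrow s_*$. The prediction at this limit is the regular value $s_*y$, so the limit lies in $\mathcal U$. The solution can then be extended, a contradiction. Thus (8) has a solution for all $s\ge0$.

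The curve $\theta(t)=\vartheta(1-e^{-t})$ solves (2). It traverses the finite-length curve $\Gamma=\vartheta([0,1])$ and converges to $\vartheta(1)$. This proves (a).

**Discrete steps.** The set $\Gamma$ is a compact subset of $\mathcal U$. Choose $\delta,\sigma>0$ such that $JJ^\top\succeq\sigma^2I$ on the closed $2\delta$-neighbourhood $N$ of $\Gamma$. Let $\beta$ be a Lipschitz constant of $J$ on a ball containing $N$.

Suppose that $\theta_t$ is within $\delta$ of $\Gamma$ and that $\|r_t\|\le\|y\|$. The next step has length at most $\eta\|r_t\|/\sigma$, which is at most $\delta$ for small $\eta$. If $\lambda\le\sigma^2/3$, the eigenvalues of $JJ^\top(JJ^\top+\lambda I)^{-1}$ lie in $[3/4,1]$. For sufficiently small $\eta$, Taylor's theorem then gives

$$
\|r_{t+1}\|\le\Big(1-\frac{3\eta}{4}\Big)\|r_t\|+\frac{\beta\eta^2}{2\sigma^2}\|r_t\|^2\le\Big(1-\frac\eta2\Big)\|r_t\|. \tag{9}
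$$

It remains to keep the iterates within $\delta$ of $\Gamma$. Choose $T$ with $2e^{-T/2}\|y\|/\sigma\le\delta/2$. On $N$, the vector field in (2) is bounded and Lipschitz, and damping changes it uniformly by $O(\lambda)$. The standard error bound for Euler's method gives

$$
\|\theta_t-\theta(\eta t)\|\le C_T(\eta+\lambda)\le\delta/2\qquad\text{for }\eta t\le T+1,
$$

once $\eta$ and $\lambda$ are small enough.

Let $t_1=\lceil T/\eta\rceil$. Then (9) holds up to $t_1$, so $\|r_{t_1}\|\le e^{-T/2}\|y\|$. For as long as (9) continues to hold, the total length of all later steps is at most

$$
\frac\eta\sigma\sum_{j\ge0}\Big(1-\frac\eta2\Big)^j\|r_{t_1}\|=\frac{2\|r_{t_1}\|}{\sigma}\le\frac\delta2 .
$$

By induction the iterates stay within $\delta$ of $\Gamma$. So (9) holds for all $t$ and the steps are summable. This proves (b).

**Almost every label is regular.** For infinitely differentiable $f$ this is Sard's theorem. If $f$ is semialgebraic, partition $\mathbb R^p$ into finitely many smooth manifolds on each of which $f$ is smooth. A critical point of $f$ is also a critical point of the restriction to its manifold. Applying Sard's theorem to each restriction completes the proof. ∎

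## B Proof of Theorem 2: damped and layer-wise updates

**Notation and basic bounds.** Define

$$
G_b=J_b^\top(J_bJ_b^\top+\lambda I)^{-1},\qquad \Pi_b=J_bG_b=JG_b,\qquad \Pi=\frac1K\sum_b\Pi_b .
$$

The singular value decomposition, together with $x/(x^2+\lambda)\le1/(2\sqrt\lambda)$, gives

$$
0\preceq\Pi_b\preceq I,\qquad\|G_bJ_b\|\le1,\qquad\|G_b\|\le\frac1{2\sqrt\lambda},\qquad\|(I-\Pi_b)J_b\|\le\frac{\sqrt\lambda}{2}. \tag{10}
$$

None of these bounds requires full rank.

Write

$$
s_j=1-(1-\eta)^j,\qquad u_j=f(\theta_j)-s_jy,\qquad w_j=\|u_j\|/\sqrt\lambda,\qquad d_j=\theta_{j+1}-\theta_j.
$$

Let $\zeta_j=f(\theta_{j+1})-f(\theta_j)-J(\theta_j)d_j$ be the Taylor remainder, and put $z_j=\|\zeta_j\|/\sqrt\lambda$. Adding the contributions of the blocks gives $J(\theta_j)d_j=\eta\Pi r_j$. Since $r_j=(1-s_j)y-u_j$ and $s_{j+1}-s_j=\eta(1-s_j)$, we obtain

$$
u_{j+1}=(I-\eta\Pi)u_j-\eta(1-s_j)(I-\Pi)y+\zeta_j .
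$$

Consequently,

$$
w_{j+1}\le w_j+\eta(1-s_j)\frac{\|(I-\Pi)y\|}{\sqrt\lambda}+z_j, \tag{11}
$$

where $\Pi$ is evaluated at $\theta_j$.

**The induction.** We show that $w_t\le M$ and $\|d_t\|\le\eta M$ whenever $\eta t\le T$. This implies the theorem. Fix such a $t$ and assume that $\|d_j\|\le\eta M$ for all $j<t$. Then $\theta_0,\dots,\theta_t$ lie in the ball of radius $MT$ around $\theta_0$, so

$$
\sum_{j<t}z_j\le\frac T\eta\cdot\frac{\beta\eta^2M^2}{2\sqrt\lambda}\le\frac B2. \tag{12}
$$

Let $t_0=\lceil\mu/(4\eta)\rceil$. Since $\eta\le\mu/4$, we have $\mu/4\le\eta t_0\le\mu/2$.

**Initial phase.** We claim that, for $j\le\min\{t,t_0\}$,

$$
\|\theta_j-\theta_0\|\le\frac{2\eta j}{\sigma}\le\rho,\qquad w_j\le\frac B4+\frac{\eta j}{2\sigma}+\sum_{i<j}z_i. \tag{13}
$$

Both statements hold at $j=0$. Suppose they hold at $j$. Since $\eta j/(2\sigma)\le\rho/4\le B/4$, equation (12) gives $w_j\le B\le M$. Thus $\|u_j\|\le1$ and $\|r_j\|\le2$. Condition (4) gives $\|G_b\|\le1/\sigma$, so

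$$
\|d_j\|\le\frac{2\eta}{\sigma}=\frac{2\eta\rho}{\mu}\le\eta M.
$$

Condition (4) also lets us write $y=J_bv_b$ with $\|v_b\|\le1/\sigma$. By (10), $\|(I-\Pi)y\|\le\sqrt\lambda/(2\sigma)$. Together with (11), this proves (13) at $j+1$ whenever $j<\min\{t,t_0\}$. The same bounds complete the induction step when $t\le t_0$.

**Main phase.** Now let $t>t_0$ and $t_0\le j\le t$. Put

$$
a_j=\max_b\|E_b\theta_j\|,\qquad q_j=\sqrt{1-s_j},\qquad \gamma_j=\frac{\eta q_j^2}{s_j}=\frac{s_{j+1}}{s_j}-1 .
$$

Each block contains its scaling set, so (1) gives $J_bE_b\theta_j=f(\theta_j)=s_jy+u_j$. For every $b$, it follows that

$$
y=\frac{J_bE_b\theta_j-u_j}{s_j},\qquad r_j=\frac{q_j^2J_bE_b\theta_j-u_j}{s_j}.
$$

Applying (10) to these two expressions gives

$$
\frac{\|(I-\Pi)y\|}{\sqrt\lambda}\le\frac{a_j/2+w_j}{s_j},\qquad \|d_j\|\le\frac{\eta}{s_j}\Big(q_j^2a_j+\frac{w_j}{2}\Big). \tag{14}
$$

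By (11), (14) and $a_{j+1}\le a_j+\|d_j\|$,

$$
w_{j+1}\le(1+\gamma_j)w_j+\frac{\eta q_j^2}{2s_j}a_j+z_j,\qquad a_{j+1}\le(1+\gamma_j)a_j+\frac{\eta}{2s_j}w_j .
$$

Consider the potential $\Lambda_j=w_j+q_ja_j$. Since $q_{j+1}\le q_j$, these inequalities combine to give

$$
\Lambda_{j+1}\le\Big(1+\gamma_j+\frac{\eta q_j}{2s_j}\Big)\Lambda_j+z_j .
$$

Using $s_j=1-q_j^2$, we have

$$
\frac{\eta q_j}{s_j}=\gamma_j+\frac{\eta q_j}{1+q_j}\le\gamma_j+\eta q_j.
$$

The factor multiplying $\Lambda_j$ is therefore at most

$$
1+\frac32\gamma_j+\frac{\eta q_j}{2}\le\Big(\frac{s_{j+1}}{s_j}\Big)^{3/2}e^{\eta q_j/2}.
$$

Moreover, $\sum_{j\ge0}\eta q_j=\eta/(1-\sqrt{1-\eta})\le2$. Unrolling the recursion yields

$$
\Lambda_t\le e\Big(\frac{s_t}{s_{t_0}}\Big)^{3/2}\Big(\Lambda_{t_0}+\sum_{t_0\le j<t}z_j\Big).
$$

By (13), $a_{t_0}\le B$ and $w_{t_0}\le B/2+\sum_{j<t_0}z_j$. By (12), the last bracket is then at most $2B$. Also $s_{t_0}\ge1-e^{-\mu/4}\ge\mu/5$, because $\mu\le1$. Since $2e\cdot5^{3/2}<64$, we conclude that

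$$
\Lambda_t\le Ms_t^{3/2}.
$$

Hence $w_t\le M$, and (14) gives $\|d_t\|\le\eta\Lambda_t/s_t\le\eta M$. This completes the induction. ∎

## C Proof of Corollary 1: maximal update parameterisation

Constants in this section may depend on the data, the depth and the activation, but not on $m$. Normalising $\|y\|=1$ changes only these constants.

**Initialisation.** Let $H(\theta)\in\mathbb R^{m\times n}$ collect the last hidden representations of the inputs. Conditionally on one layer, the neurons of the next layer have independent Gaussian pre-activation vectors. Since $\phi$ is Lipschitz, the law of large numbers, applied layer by layer, shows that $H(\theta_0)^\top H(\theta_0)$ converges in probability to its infinite-width limit. This limit is positive definite by assumption.

Together with the usual Gaussian norm bounds, this gives a constant $\sigma>0$ such that, with probability tending to one,

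$$
\sigma_{\min}(H(\theta_0))\ge2\sigma,\qquad\|W_l\|\le3\ \text{ for all }l,\qquad\|a\|\le2 .
$$

Conditionally on $H$, the initial prediction has law $\mathcal N(0,H^\top H/m)$. Hence $f(\theta_0)\to0$ in probability.

**Derivatives.** On the ball of radius $R$ around $\theta_0$, every layer has spectral norm at most $3+R$. Write $g_l=W_lh_{l-1}$, and let primes on $g_l$ and $h_l$ denote derivatives along a unit direction in parameter space. Then $\|h_l\|\le|\phi(0)|+\|\phi'\|_\infty\|g_l\|$, and

$$
h_l'=\phi'(\sqrt m\,g_l)\odot g_l',\qquad h_l''=\sqrt m\,\phi''(\sqrt m\,g_l)\odot g_l'\odot g_l'+\phi'(\sqrt m\,g_l)\odot g_l''.
$$

Induction over the layers, using $\|g\odot g\|\le\|g\|^2$, gives $\|h_l\|,\|h_l'\|\le C_R$ and $\|h_l''\|\le C_R\sqrt m$. After enlarging $C_R$, the map $H$ is $C_R$-Lipschitz and $J$ is $C_R\sqrt m$-Lipschitz on this ball.

**Applying Theorem 2.** The readout columns of $J$ form $H^\top$, so $JJ^\top\succeq H^\top H$. Condition (4) therefore holds with $\rho=\min\{1,\sigma/C_1,1/\sigma\}$. Taking the readout as the scaling set gives $B\le\rho+2$. The proof of Theorem 2 uses $B$ only as an upper bound, so we may set $B=\rho+2$.

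Now $\mu$, $B$ and $M$ are independent of $m$, and so are the values of $\lambda$ and $T$ in (5). The condition on $f(\theta_0)$ holds with probability tending to one. Since $\beta\le C_{MT}\sqrt m$, the step-size condition holds for all $\eta\le c/\sqrt m$ with a suitable $c>0$. ∎

## D Proof of Proposition 1: failure cases

**Part (a).** Take linearly independent unit vectors $x_1,x_2\in\mathbb R^2$ with $c=x_1^\top x_2<0$, and write $z_{ji}=w_j^\top x_i$. Define $\bar\theta$ by $a_j=0$, $z_{j1}=1$ and $z_{j2}=j/m$. Its output is zero. The matrix $(z_{ji}^2)$ has rank two, so the Jacobian has full rank. Both properties also hold at $\alpha\bar\theta$ for every $\alpha>0$.

Start gradient flow at $\alpha\bar\theta$. After dividing the weights by $\alpha$ and multiplying time by $\alpha$, it becomes

$$
\theta'=J(\theta)^\top r,\qquad r=y-\alpha^3f(\theta),\qquad\theta(0)=\bar\theta.
$$

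First set $\alpha=0$ and $y=(1,0)$ in this equation. Then $r=(1,0)$ and

$$
a_j'=r_1z_{j1}^2,\qquad z_{j1}'=2r_1a_jz_{j1},\qquad z_{j2}'=c\,z_{j1}'. \tag{15}
$$

All neurons share the same $a_j$ and $z_{j1}$. These satisfy $z_{j1}^2=1+2a_j^2$ and $a_j'=1+2a_j^2$, so $z_{j1}$ increases without bound on the interval of existence. Since $z_{j2}=j/m+c(z_{j1}-1)$, there is a time in this interval at which

$$
r_1>0,\qquad a_j>0,\qquad z_{j1}>0>z_{j2}\qquad\text{for all }j. \tag{16}
$$

By continuous dependence on parameters, (16) holds at that time for all small $\alpha>0$ and all $y$ near $(1,0)$. Fix one such $\alpha$.

While (16) holds, the second example contributes no gradient. The dynamics are then (15), together with $r_1'=-\alpha^3\|\nabla f_1\|^2r_1$. So $r_1$ stays positive, $a_j$ and $z_{j1}$ increase, and $z_{j2}$ decreases. Thus (16) persists, and $f_2=0$ from then on. The loss is nonincreasing, so it is at least $y_2^2/2$ at all times. Labels near $(1,0)$ with $y_2\ne0$ form the required open set.

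**Part (b).** Let $z_j=w_j^\top x$. With a single example, (2) has the form $\dot\theta=\nu(t)\nabla f$ for a scalar $\nu(t)$. Hence

$$
\dot a_j=\nu\,(z_j)_+^2,\qquad\dot z_j=2\nu\|x\|^2a_j(z_j)_+ .
$$

As for gradient flow [26], the quantity $2\|x\|^2a_j^2-z_j^2$ is conserved. Consider the open cone on which $0<z_j<\sqrt2\,\|x\|\,a_j$ for all $j$. There $\nabla f\neq0$ and every conserved quantity is positive, so no $a_j$ can ever reach zero. Hence $f\ge0$ along the flow, and for $y<0$ the loss is at least $y^2/2$. ∎

## E Proof of Theorem 3: implicit bias

**Dependence on the scale.** Let $\vartheta$ solve (8) with $\vartheta(0)=\bar\theta$. Appendix A shows that it exists for all $s\ge0$. Homogeneity gives $J(\alpha\theta)^+=\alpha^{1-k}J(\theta)^+$. The solution of (8) started at $\alpha\bar\theta$ is therefore $s\mapsto\alpha\vartheta(s/\alpha^k)$. Evaluating at $s=1$ gives

$$
\psi(\tau)=e^{-\tau}\vartheta(e^{k\tau}). \tag{17}
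$$

Differentiating, and using $J(\psi)\psi=kf(\psi)=ky$, we find

$$
\psi'=-\psi+kJ(\psi)^+y=-\psi+P(\psi)\psi,
$$

which is (7). Since $y$ is regular, $\mathcal F=\{f=y\}$ is a closed $C^1$ manifold with tangent space $\ker J$. The matrix $I-P$ projects onto this space. So (7) is the gradient flow of $g(\theta)=\frac12\|\theta\|^2$ on $\mathcal F$.

**Convergence.** Along (7) we have $\frac{d}{d\tau}g(\psi)=-\|\psi'\|^2$. Thus $\psi$ is bounded for $\tau\ge0$, and $\int_0^\infty\|\psi'\|^2d\tau<\infty$. Since $P$ is continuous on $\mathcal F$, there is an accumulation point $\theta^*\in\mathcal F$ with $P(\theta^*)\theta^*=\theta^*$. Moreover, $g(\psi)$ decreases to $g^*=g(\theta^*)$.

We use the Łojasiewicz inequality of [25, Theorem 3.1]. Let a semialgebraic function have closed domain and be continuous on it. Near any critical point, some power $\kappa\in(0,1)$ of the absolute difference from the critical value is at most a constant times the smallest norm of a limiting subgradient.

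Apply this to the function equal to $g$ on $\mathcal F$ and to $+\infty$ elsewhere. Its smallest subgradient at $\theta\in\mathcal F$ is $(I-P(\theta))\theta$. Hence, near $\theta^*$,

$$
|g(\theta)-g^*|^\kappa\le C\,\|(I-P(\theta))\theta\|.
$$

If $g(\psi)$ reaches $g^*$ in finite time, then $\psi$ is constant from that time on. Otherwise, while $\psi$ is in this neighbourhood,

$$
-\frac{d}{d\tau}\big(g(\psi)-g^*\big)^{1-\kappa}\ge\frac{1-\kappa}{C}\|\psi'\|.
$$

Choose a late time at which $\psi$ is very close to $\theta^*$. Integrating this inequality shows that the remaining path is too short to leave the neighbourhood. So $\psi$ has finite length on $[0,\infty)$ and converges to $\theta^*$. Finally, $\theta^*=P(\theta^*)\theta^*=J(\theta^*)^\top\nu^*$ with

$$
\nu^*=k\big(J(\theta^*)J(\theta^*)^\top\big)^{-1}y. \tag{18}
$$

This proves the theorem. For the remark that follows it, note that the weights at prediction $sy$ are

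$$
\alpha\vartheta(s/\alpha^k)=s^{1/k}\,\psi\Big(\log\frac1\alpha+\frac{\log s}{k}\Big),
$$

which converge to $s^{1/k}\theta^*$ as $\alpha\to0$. ∎

## F Proof of Theorem 4: minimum nuclear norm

The map $f$ is polynomial and homogeneous of degree two. At $(0,\bar V)$ its output is zero, and its derivative in $U$ is $\Delta\mapsto\mathcal A(\Delta\bar V^\top)$. This is surjective, because $\bar V$ has rank $d_2$ and $\mathcal A$ is surjective. Let $y$ be a regular value, as almost every $y$ is. Theorems 1 and 3 then apply and give a limit $\theta^*=(U,V)$. It remains to show that $X=UV^\top$ has minimum nuclear norm.

**A linear equation for the weights.** Identify the parameters with the matrix obtained by stacking the two factors. Let $\mathcal A^*$ be the adjoint of $\mathcal A$. For $\nu\in\mathbb R^n$,

$$
J(\theta)^\top\nu=S(\nu)\,\theta,\qquad S(\nu)=\begin{pmatrix}0&\mathcal A^*(\nu)\\ \mathcal A^*(\nu)^\top&0\end{pmatrix}.
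$$

Equation (8) reads $\vartheta'=S(\tilde\nu(s))\vartheta$, where $\tilde\nu(s)=(JJ^\top)^{-1}y$ is evaluated at $\vartheta(s)$ and is continuous on $[0,\infty)$. Let $\Phi(s)$ be the fundamental matrix of this linear equation, with $\Phi(0)=I$. Split its columns as $\Phi=(\Phi_1\ \ \Phi_2)$, with $d_1$ and $d_2$ columns respectively. Then $\vartheta(s)=\Phi_2(s)\bar V$.

**An upper bound on its growth.** By (17), $\vartheta(e^{2\tau})=e^\tau\psi(\tau)=O(e^\tau)$ as $\tau\to\infty$. Since $\bar V$ has full row rank, $\|\Phi_2(e^{2\tau})\|_F=O(e^\tau)$.

Let $D=\operatorname{diag}(I_{d_1},-I_{d_2})$. Every $S(\nu)$ is symmetric and satisfies $SD+DS=0$, so $\Phi^\top D\Phi=D$ for all $s$. It follows that $\Phi^{-1}=D\Phi^\top D$, and hence $\Phi D\Phi^\top=D$. Taking traces gives

$$
\|\Phi_1\|_F^2-\|\Phi_2\|_F^2=d_1-d_2.
$$

Therefore

$$
\|\Phi(e^{2\tau})\|=O(e^\tau). \tag{19}
$$

**The multiplier is dual feasible.** Since $J(\vartheta(e^{2\tau}))=e^\tau J(\psi(\tau))$, we have

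$$
\frac{d}{d\tau}\Phi(e^{2\tau})=S(\nu(\tau))\,\Phi(e^{2\tau}),\qquad\nu(\tau)=2\big(J(\psi)J(\psi)^\top\big)^{-1}y.
$$

By (18), $\nu(\tau)\to\nu^*$. Put $G=\mathcal A^*(\nu^*)$ and $S_\infty=S(\nu^*)$. The largest eigenvalue of $S_\infty$ is $\|G\|$.

Suppose that $\|G\|>1$. Choose $c\in(1,\|G\|)$ that is not an eigenvalue of $S_\infty$, and let $Q=\operatorname{sign}(S_\infty-cI)$. The matrix $Q(S_\infty-cI)$ is positive definite. So there is a time $\tau_1$ after which every solution of $\xi'=(S(\nu(\tau))-cI)\xi$ satisfies

$$
\frac{d}{d\tau}\,\xi^\top Q\xi=2\,\xi^\top Q\big(S(\nu(\tau))-cI\big)\xi\ge0 .
$$

Take $\xi(\tau_1)$ to be a unit eigenvector of $S_\infty$ with eigenvalue $\|G\|$. Then $\|\xi(\tau)\|^2\ge\xi^\top Q\xi\ge1$ for all $\tau\ge\tau_1$. On the other hand, $\xi(\tau)=e^{-c\tau}\Phi(e^{2\tau})\xi_0$ for some fixed vector $\xi_0$, and this tends to zero by (19). The contradiction shows that $\|G\|\le1$.

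**Optimality.** The equation $\theta^*=S_\infty\theta^*$ says that $U=GV$ and $V=G^\top U$. Hence $\|U\|_F^2=\|V\|_F^2=\langle G,X\rangle$. For any $X'$ with $\mathcal A(X')=y$,

$$
\|X\|_*\le\|U\|_F\|V\|_F=\langle G,X\rangle=\langle\nu^*,y\rangle=\langle G,X'\rangle\le\|G\|\,\|X'\|_*\le\|X'\|_* .
$$

Thus $X$ has minimum nuclear norm among all matrices consistent with the observations. ∎
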